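# Repeated Regeneration Provably Amplifies the Removal of Invisible Image Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A regeneration attack adds Gaussian noise of level $\sigma$ to an embedding of an image and rebuilds the image with a generative model. Zhao et al. proved that detecting a watermark of embedded norm $\mu\sigma$ after this attack is as hard as telling $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$. We strengthen this theorem. Suppose that regeneration preserves the image distribution and is repeated a uniformly random number of times, at most $T$. Detection is then as hard as noticing a shift of size $\mu$ in one unknown coordinate out of $T$. The advantage of every detector is at most $\frac12\sqrt{(e^{\mu^2}-1)/T}$, and the removable norm grows from order $\sigma$ to $\sigma(\sqrt{2\ln T}-O(1))$. The result holds for every invisible watermark, every key and every image distribution, with no mixing or contraction assumption. Its trade-off curve is exactly optimal, and $T=1$ gives the earlier theorem. For some distributions in dimension $d$, we certify the removal of all watermarks of norm $\Delta$ at distortion $O(\Delta)$, while every attack certified by the earlier theorem needs distortion $\Omega(\Delta\sqrt d)$.

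## 1 Introduction

Invisible watermarks are a leading proposal for tracing images made by generative models. Their value depends on how much an attacker must damage an image to erase them.

Zhao et al. [1] gave a general answer. Suppose that a watermark moves an image by at most $\Delta$, and that the attacker's embedding stretches this perturbation by at most $L$. After noise of level $\sigma$ and any reconstruction, the Type I and Type II errors of every detector satisfy

$$\epsilon_2\ge G_\mu(\epsilon_1):=\Phi\big(\Phi^{-1}(1-\epsilon_1)-\mu\big),\qquad \mu=L\Delta/\sigma, \tag{1}$$

where $\Phi$ is the standard normal distribution function [1, Theorem 4.3].

The proof of (1) treats everything after the first noise injection as post-processing. It therefore gives the same bound when the attack is repeated, although repetition, known as *rinsing*, is a standard attack [2]. The noise of different rounds does not simply add up, because each reconstruction removes the noise just injected. This leads to our question:

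<p align="center"><i>Does repeated regeneration erase more, for every watermark and every image distribution?</i></p>

We show that it does, provided that regeneration maps natural images to natural images. The proof of (1) fixes the original image, which in effect hands it to the detector. The detector defined in [1] sees only the attacked image and the key. From its point of view, the original could itself have come from earlier rounds of regeneration. If the number of real rounds is secret, the detector cannot tell at which point of this longer history the watermark was inserted.

Our contributions are the following.

- We prove a trade-off curve that equals (1) for one round and is strictly better for more rounds (Theorem 4.1). The curve cannot be improved (Theorem 5.1).
- For exact stochastic diffusion, we prove a bound for a fixed number of rounds (Theorem 4.3). For $\mu\le1$ it lowers the certified advantage even of the unchanged one-round attack.
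- We show that $T$ diffusion rounds cost at most $T$ times the squared distortion of one round, and at most twice that of one round at noise $\sigma\sqrt T$ (Theorem 4.4).
- We give distributions on which the new certificate needs less distortion, by a factor of order $\sqrt d$, than (1) needs with any embedding and any regenerator (Theorem 5.2).

## 2 Related Work and Background

### 2.1 Related Work

**Provable watermark removal.** Bound (1) comes from Gaussian differential privacy [3]. Saberi et al. [4] bound the total error after one round by a Wasserstein distance, also using only the forward noise. Later analyses of the reverse process assume contraction towards a manifold [5] or a Lipschitz pipeline [6]. Jeon, Lee and Lim [7] compute the decay of watermark capacity under repeated regeneration in a Gaussian model. Zhang et al. [8] remove general watermarks with a quality-preserving random walk, which must be run until it mixes. Our chain need not come close to mixing.

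**Sampling.** Rinsing with an exact stochastic diffusion model is the proximal sampler. For log-concave targets, Chen et al. [9] bound its relative entropy after $T$ steps by $W_2^2/(T\sigma^2)$, where $W_2$ is the initial Wasserstein distance to the target. Theorem 4.3 has the same rate in $T$ for arbitrary targets and bounded initial displacements.

**Privacy amplification.** Amplification by iteration, including its random-stopping form, relies on contractive maps [10] or on mixing conditions [11]. The Gaussian pair in Theorem 4.1 is known from amplification by random allocation, where a record is used at one random step of an algorithm [12, 13]. Its $\sqrt{2\ln T}$ threshold is classical [14]. Our contribution is the reduction of watermark detection to this pair, even though the watermark always enters at the attacker's first step. Placing an observed state inside a stationary trajectory is an idea from Markov chain significance tests [15, 16].

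### 2.2 Problem Setup

A clean image $x\in\mathbb R^n$ is drawn from a distribution $P$. The key $\mathsf{aux}$ is chosen independently of $x$, and we fix its value throughout. The watermarked image $x_w$ is any, possibly randomized, function of $x$ and $\mathsf{aux}$.

**Definition 2.1 (Invisible watermark).** A watermark is *$\Delta$-invisible* if $\|x_w-x\|\le\Delta$ almost surely, in the Euclidean norm.

Given an embedding $\phi:\mathbb R^n\to\mathbb R^d$, let $L$ satisfy $\|\phi(x_w)-\phi(x)\|\le L\Delta$ almost surely. Any upper bound on the watermark-specific Lipschitz constant of [1] will do, and $L=1$ works for the identity. We write $\mu=L\Delta/\sigma>0$.

**Definition 2.2 (Certified removal, following [1]).** Let $P_0$ and $P_1$ be the laws of the attack's output on $x$ and on $x_w$. A detector sees the output and the key. Its errors are $\epsilon_1=P_0(\text{detect})$ and $\epsilon_2=P_1(\text{not detect})$, and its *advantage* is $1-\epsilon_1-\epsilon_2$. The attack is *$f$-Certified-Watermark-Free* ($f$-CWF) if every detector has $\epsilon_2\ge f(\epsilon_1)$.

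**Adversary's capabilities.** The adversary has one watermarked image and a generative model. It knows neither the scheme nor the key and makes no detector queries. The detector may know $P$, the scheme and the attack algorithm, and has unlimited computing power.

**Adversary's objective.** The adversary wants every detector to have small advantage while the output stays close to $x$.

## 3 The Proposed Rinsing Attack

One *round* is the regeneration attack of [1]:

$$x\longmapsto\mathcal A\big(\phi(x)+\sigma Z\big),\qquad Z\sim\mathcal N(0,I_d).$$

The regenerator $\mathcal A$ may be randomized. Let $M$ be the Markov kernel of a round. The round *preserves* $P$ if $PM=P$.

> **Algorithm 1: Randomly stopped rinsing**
>
> 1. Draw $N$ uniformly from $\{1,\dots,T\}$.
> 2. Apply $N$ successive rounds to the input, each with fresh randomness.
> 3. Return the last image $\hat x$ and discard $N$.

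Two idealized diffusion attacks preserve $P$.

### 3.1 Attack Instance 1: Stochastic Diffusion

The *posterior sampler* for a distribution $\pi$ draws $\mathcal A(y)$ from the law proportional to $e^{-\|y-\phi(x)\|^2/2\sigma^2}\pi(dx)$. It preserves $\pi$ by Bayes' rule. When $\phi$ is the identity, it is the reverse diffusion equation with the exact score [17].

### 3.2 Attack Instance 2: Deterministic Diffusion

The probability-flow equation with the exact score, when well posed, carries the law of $x+\sigma Z$ to the law of $x$ [17]. It therefore preserves $P$ too, although the resulting chain need not be reversible.

For latent models, either instance can be run entirely on latents, with $P$ the law of the clean latent. Decoding at the end is post-processing.

## 4 Theoretical Analysis

All proofs are in Appendix B. Appendix A discusses the assumptions.

### 4.1 Certified Watermark Removal

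Let $f_{T,\mu}(\epsilon)$ be the smallest Type II error, at Type I error at most $\epsilon$, for testing

$$\mathcal N(0,I_T)\qquad\text{against}\qquad\frac1T\sum_{j=1}^T\mathcal N(\mu e_j,I_T). \tag{2}$$

**Theorem 4.1 (Main theorem).** *Let $P$, $\phi$, $\mathcal A$ and $T\ge1$ be arbitrary, and put $\delta_T=\frac1T\sum_{j=0}^{T-1}\mathrm{TV}(PM^j,P)$. For every $\Delta$-invisible watermark, every detector applied after Algorithm 1 satisfies*

$$\epsilon_2\ \ge\ f_{T,\mu}(\epsilon_1+\delta_T)-\delta_T .$$

*In particular, if a round preserves $P$, then Algorithm 1 is $f_{T,\mu}$-CWF.*

We always have $\delta_1=0$, and $P$ may be a point mass, so the case $T=1$ is exactly (1). Bound (1) also remains valid for every $T$, since later rounds are post-processing.

**Corollary 4.2.** *Let $0<\epsilon<1$.*

1. *If $T\ge2$, then $f_{T,\mu}(\epsilon)>f_{1,\mu}(\epsilon)=G_\mu(\epsilon)$.*
2. *For every $T$, $\;1-\epsilon-f_{T,\mu}(\epsilon)\le\sqrt{\epsilon(1-\epsilon)(e^{\mu^2}-1)/T}$.*
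3. *If $\mu\le\sqrt{2\ln T}-t$ with $t\ge0$, then $1-\epsilon-f_{T,\mu}(\epsilon)\le e^{-t^2/4}$.*

When a round preserves $P$, we have $P_0=P$. The bounds then apply directly to a deployed detector whose false positive rate was calibrated on unattacked images.

The next theorem allows the model's distribution to differ from $P$. For stochastic diffusion it also dispenses with random stopping. Define

$$c_T=\max_{0\le\lambda\le1}\lambda^{2T-1}(1-\lambda)=\frac1{2T}\Big(1-\frac1{2T}\Big)^{2T-1}\le\frac1{4T}.$$

**Theorem 4.3.** *Suppose that a round preserves a distribution $\pi$ with $\chi^2(P\|\pi)<\infty$. For every $\Delta$-invisible watermark and every bounded statistic $F$,*

$$\big|\mathbb E_{P_1}F-\mathbb E_{P_0}F\big|^2\le\kappa\,(e^{\mu^2}-1)\,\big(1+\chi^2(P\|\pi)\big)\,\mathrm{Var}_\pi F,$$

*where*

1. *$\kappa=1/T$ for Algorithm 1;*
2. *$\kappa=c_T$ for exactly $T$ rounds of the posterior sampler for $\pi$.*

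For a detector, take $F$ to be its probability of reporting a watermark. Then $\mathrm{Var}_\pi F\le1/4$, and $\mathrm{Var}_\pi F\le\epsilon_1(1-\epsilon_1)$ if $\pi=P$.

For example, one round of the posterior sampler for $P$ leaves advantage at most $\frac14\sqrt{e^{\mu^2}-1}$. This is about $0.25\mu$ for small $\mu$, where (1) gives about $0.40\mu$.

### 4.2 Utility Guarantees

Measure quality through any feature map $\psi$ into a Euclidean space with $\mathbb E_P\|\psi\|^2<\infty$, such as pixels or perceptual features. Let $X_0\sim P$, and let $X_T$ be the result of $T$ rounds of the posterior sampler for $P$ at noise $\sigma$. Put

$$D(\sigma,T)=\mathbb E\|\psi(X_T)-\psi(X_0)\|^2 .$$

**Theorem 4.4.** *For every $P$, $\phi$ and $\psi$, the quantity $D(\sigma,T)$ is nondecreasing in $T$, and*

$$D(\sigma,T)\le\min\big\{\,T\,D(\sigma,1),\ \ 2D(\sigma\sqrt T,1)\,\big\}.$$

*On a watermarked input, the output $\hat x$ of $T$ such rounds, or of Algorithm 1 with these rounds, satisfies $\mathbb E\|\psi(\hat x)-\psi(x)\|\le e^{\mu^2/2}D(\sigma,T)^{1/2}$.*

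Take $\mu\le1$. By Theorem 4.3, $T$ rounds leave advantage at most $0.33\mu/\sqrt T$. For one round at noise $\sigma\sqrt T$, bound (1) certifies only $2\Phi(\mu/(2\sqrt T))-1\ge0.38\mu/\sqrt T$. Rinsing thus certifies a smaller advantage with at most twice the value of $D$, for every distribution. Theorem 5.2 shows that its distortion can be far smaller.

## 5 Evaluation

We evaluate the certificates analytically and report no experiments. The table gives upper bounds on the true positive rate at a 1% false positive rate, for rounds that preserve $P$.

| Certificate | $\mu=1$ | $\mu=2$ |
|---|---|---|
| Bound (1), any number of rounds | 0.093 | 0.373 |
| Corollary 4.2(2), $T=100$ | 0.024 | 0.083 |
| Theorem 4.3(2), $T=10$ | 0.028 | 0.111 |
| Theorem 4.3(2), $T=100$ | 0.016 | 0.042 |

### 5.1 Tightness

**Theorem 5.1.** *Fix $T$, $\mu$ and $\sigma$. Each of the following holds with $\phi$ the identity and a watermark of norm $\mu\sigma$.*

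1. *For every $\epsilon\in(0,1)$ and $\eta>0$, there are $P$, a round preserving $P$, and a detector with $\epsilon_1=\epsilon$ and $\epsilon_2\le f_{T,\mu}(\epsilon)+\eta$. This holds for every law of $N$ on $\{1,\dots,T\}$.*
2. *There is a Gaussian $P$ for which $T$ rounds of the posterior sampler have trade-off curve exactly $G_{\mu\sqrt{c_T}}$.*
3. *If $\mu=\sqrt{2\ln T}+2t$ with $t>0$, there is a two-point $P$ for which a detector has $\epsilon_1=\frac12$ and $\epsilon_2\le3e^{-t^2/8}$ after any number of posterior-sampling rounds from $1$ to $T$.*

By part 1, the curve in Theorem 4.1 is optimal, and so is the uniform law of $N$. In part 2 we have $\chi^2(P_1\|P_0)=e^{c_T\mu^2}-1$, so letting $\mu\to0$ shows that the constant $c_T$ is optimal. Part 3 shows that the threshold $\sqrt{2\ln T}$ is correct up to an additive constant, even for exact diffusion.

### 5.2 Comparison with Image-by-Image Certificates

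For an arbitrary randomized attack $\mathcal M$, define its *image-by-image advantage* as

$$\sup\ \mathbb E\,\mathrm{TV}\big(\mathcal M(x_w),\mathcal M(x)\big).$$

The supremum is over $\Delta$-invisible watermarks, and the distance is between the output laws for fixed inputs. Bound (1) holds for each image separately. Any advantage it certifies, even with image-dependent Lipschitz constants, therefore bounds this quantity.

**Theorem 5.2.** *There are universal constants $c,C,\eta_0>0$ such that, for infinitely many $d$ and every $\Delta>0$, some distribution $P$ on $\mathbb R^d$ has both of these properties.*

1. *For every $\eta\in(0,1)$, rinsing with the posterior sampler, for suitable $\sigma$ and $T$, leaves advantage at most $\eta$ against every $\Delta$-invisible watermark. On clean inputs, $\mathbb E\|\hat x-x\|^2\le C\Delta^2/\eta^2$.*
2. *Every attack with image-by-image advantage at most $\eta_0$ has $\mathbb E\|\hat x-x\|^2\ge c\,d\Delta^2$ on clean inputs.*

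The order in part 2 is the largest possible, because plain Gaussian noise attains it for every $P$. On these distributions, no embedding or regenerator lets (1) certify advantage $\eta_0$ at a lower order of distortion than noise alone. The new certificate is dimension-free.

## 6 Conclusion

A regenerator that preserves the image distribution lets an attacker hide the moment at which a watermark was inserted. This turns the Gaussian certificate of Zhao et al. into a strictly stronger one, which we determined exactly. The gain holds for worst-case watermarks, and it can reduce the certified distortion by a factor of order $\sqrt d$. How much of this reduction occurs for natural images and learned models remains an empirical question.

## References

[1] X. Zhao, K. Zhang, Z. Su, S. Vasan, I. Grishchenko, C. Kruegel, G. Vigna, Y.-X. Wang, L. Li. Invisible image watermarks are provably removable using generative AI. NeurIPS, 2024.

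[2] B. An et al. WAVES: Benchmarking the robustness of image watermarks. ICML, 2024.

[3] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[4] M. Saberi et al. Robustness of AI-image detectors: Fundamental limits and practical attacks. ICLR, 2024.

[5] L. Yao et al. Black-box audio watermark removal via diffusion priors. arXiv:2605.30614.

[6] R. Bao et al. DRIFT: Removing diffusion watermarks by deflecting the generative trajectory. arXiv:2609.08213.

[7] J. Jeon, M. Lee, S. H. Lim. On the information-theoretic limits of latent-space watermarking through pretrained generators. arXiv:2609.24377.

[8] H. Zhang et al. Watermarks in the sand: Impossibility of strong watermarking for generative models. ICML, 2024.

[9] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.

[10] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

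[11] B. Balle, G. Barthe, M. Gaboardi, J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. NeurIPS, 2019.

[12] L. Chua et al. Balls-and-bins sampling for DP-SGD. AISTATS, 2025.

[13] V. Feldman, M. Shenfeld. Privacy amplification by random allocation. 2025.

[14] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[15] J. Besag, P. Clifford. Generalized Monte Carlo significance tests. Biometrika, 1989.

[16] M. Chikina, A. Frieze, W. Pegden. Assessing significance in a Markov chain without mixing. PNAS, 2017.

[17] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[18] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. GAFA, 1992.

[19] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. GAFA, 2012.

[20] N. Agarwal, K. Chandrasekaran, A. Kolla, V. Madan. On the expansion of group-based lifts. SIAM J. Discrete Math., 2019.

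[21] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

## Appendix A: Additional Discussion in FAQ Style

**What does the gain require beyond the hypotheses of (1)?** A round must nearly preserve $P$, or preserve a distribution that covers $P$ as in Theorem 4.3. We do not verify this for any trained network. The detector must also lack the original image, as in Definition 2.2. This restriction is necessary. In the example of Theorem 5.2, the image-by-image advantage stays above $\eta_0$ for $\Omega(d)$ rounds, since $T$ rounds have squared distortion at most $4T\Delta^2$.

**What if the watermark is small only on average?** Suppose that a round preserves $P$ and $\mathbb E\|\phi(x_w)-\phi(x)\|\le W$. Choose any $\mu>0$, and reset $x_w=x$ whenever this norm exceeds $\mu\sigma$. By Markov's inequality, $P_1$ changes by at most $W/(\mu\sigma)$ in total variation. For $T\ge2$, Corollary 4.2(3) with $\mu=\frac12\sqrt{2\ln T}$ bounds the advantage by

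$$\frac{2W}{\sigma\sqrt{2\ln T}}+T^{-1/8}.$$

Randomized watermarks are allowed, so $W$ can be the 1-Wasserstein distance between the embedded clean and watermarked laws. This bound tends to zero with $T$, whereas the bound of [4] is a constant at fixed $\sigma$.

## Appendix B: Proofs of Technical Results

### Proof of Theorem 4.1

Reset $x_w=x$ whenever $\|\phi(x_w)-\phi(x)\|>\mu\sigma$. This does not change $P_1$, and the norm bound now holds for every input. Let $\mathsf W$ be the kernel of $x\mapsto x_w$.

We build one randomized map from $\xi\in\mathbb R^T$ to an image $X_T$. Draw $X_0\sim P$. For $i=1,\dots,T$, draw $X'_{i-1}\sim\mathsf W(X_{i-1},\cdot)$ and a fresh $Z_i'\sim\mathcal N(0,I_d)$, and set

$$a_i=\frac{\phi(X'_{i-1})-\phi(X_{i-1})}{\mu\sigma},\qquad Z_i=a_i\xi_i+(I-a_ia_i^\top)^{1/2}Z_i',\qquad X_i=\mathcal A\big(\phi(X_{i-1})+\sigma Z_i\big).$$

The square root exists because $\|a_i\|\le1$.

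Suppose $\xi\sim\mathcal N(m,I_T)$ for a fixed vector $m$. Then $\xi_i$ is independent of $(X_{i-1},X'_{i-1})$. Given this pair, $Z_i\sim\mathcal N(m_ia_i,I_d)$. If $m_i=0$, step $i$ is an ordinary round applied to $X_{i-1}$. If $m_i=\mu$, the argument of $\mathcal A$ has law $\mathcal N(\phi(X'_{i-1}),\sigma^2I_d)$, so step $i$ is a round applied to $X'_{i-1}$.

Under the two hypotheses in (2), the law of $X_T$ is therefore

$$Q_0=PM^T=\frac1T\sum_{j=1}^T(PM^{j-1})M^{T-j+1},\qquad Q_1=\frac1T\sum_{j=1}^T(PM^{j-1})\mathsf WM^{T-j+1}.$$

The output laws of Algorithm 1 are

$$P_0=\frac1T\sum_{j=1}^TPM^{T-j+1},\qquad P_1=\frac1T\sum_{j=1}^TP\mathsf WM^{T-j+1}.$$

Total variation is jointly convex and contracts under kernels, so $\mathrm{TV}(P_0,Q_0)\le\delta_T$ and $\mathrm{TV}(P_1,Q_1)\le\delta_T$. Applying the detector to $X_T$ gives a test for (2) with errors at most $\epsilon_1+\delta_T$ and $\epsilon_2+\delta_T$. Hence $\epsilon_2+\delta_T\ge f_{T,\mu}(\epsilon_1+\delta_T)$. ∎

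### Proof of Corollary 4.2

Let $\xi\sim\mathcal N(0,I_T)$ and $\ell_j=e^{\mu\xi_j-\mu^2/2}$. The likelihood ratio in (2) is $S=\frac1T\sum_j\ell_j$. Let $F$ be the optimal test of size $\epsilon$. Then

$$1-f_{T,\mu}(\epsilon)=\mathbb E[FS],\qquad 1-\epsilon-f_{T,\mu}(\epsilon)=\mathrm{Cov}(F,S).$$

*Part 1.* By the Neyman–Pearson lemma, $\mathbb E[F\ell_j]\le1-G_\mu(\epsilon)$. Equality holds exactly when $F=\mathbf 1\{\xi_j>\Phi^{-1}(1-\epsilon)\}$ almost surely. This cannot hold for two different $j$.

*Part 2.* Apply Cauchy–Schwarz, with $\mathrm{Var}\,F\le\epsilon(1-\epsilon)$ and $\mathrm{Var}\,S=(e^{\mu^2}-1)/T$.

*Part 3.* Let $b=\sqrt{2\ln T}$ and $S'=\frac1T\sum_j\ell_j\mathbf 1\{\xi_j\le b\}$. Each truncated variable is at most $e^{\mu b-\mu^2/2}$ and has mean at most $1$. Thus

$$\mathrm{Var}\,S'\le e^{\mu b-\mu^2/2}/T=e^{-(b-\mu)^2/2}\le e^{-t^2/2}.$$

Also $S-S'\ge0$ and $\mathbb E(S-S')=\Phi(\mu-b)\le\frac12e^{-t^2/2}$. Therefore

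$$\mathrm{Cov}(F,S)\le\tfrac12\sqrt{\mathrm{Var}\,S'}+\mathbb E(S-S')\le e^{-t^2/4}.\qquad∎$$

### Proof of Theorem 4.3

Define $g_t=M^tF$ and $h_t(y)=\mathbb E\,g_{t-1}(\mathcal A(y))$. For every image $x$ we have $g_t(x)=\mathbb E\,h_t(\phi(x)+\sigma Z)$. Let $v_t(x)=\mathrm{Var}\,h_t(\phi(x)+\sigma Z)$.

The likelihood ratio of $\mathcal N(\phi(x_w),\sigma^2I)$ to $\mathcal N(\phi(x),\sigma^2I)$ has mean $1$ and variance at most $e^{\mu^2}-1$ under the latter law. Cauchy–Schwarz gives

$$|g_t(x_w)-g_t(x)|\le\sqrt{(e^{\mu^2}-1)\,v_t(x)}.$$

Average over $x\sim P$, and apply Cauchy–Schwarz again with the density $dP/d\pi$:

$$\big|\mathbb E[g_t(x_w)-g_t(x)]\big|^2\le(e^{\mu^2}-1)\big(1+\chi^2(P\|\pi)\big)\,\mathbb E_\pi v_t. \tag{3}$$

The left side is the squared change in the mean of $F$ after exactly $t$ rounds. Now let $X\sim\pi$ and $Y=\phi(X)+\sigma Z$, so that

$$\mathbb E_\pi v_t=\mathbb E\,h_t(Y)^2-\mathbb E_\pi g_t^2 .$$

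*Part 1.* Since $\mathcal A(Y)\sim\pi$, Jensen's inequality gives $\mathbb E\,h_t(Y)^2\le\mathbb E_\pi g_{t-1}^2$. Summing, and using $\mathbb E_\pi g_T=\mathbb E_\pi F$,

$$\sum_{t=1}^T\mathbb E_\pi v_t\le\mathbb E_\pi F^2-\mathbb E_\pi g_T^2\le\mathrm{Var}_\pi F.$$

Average (3) over $t$ and use convexity of the square.

*Part 2.* Let $Bf(y)=\mathbb E[f(X)\mid Y=y]$. Its adjoint is $B^*h(x)=\mathbb E\,h(\phi(x)+\sigma Z)$. For the posterior sampler, $M=B^*B$ on $L^2(\pi)$, so $M$ is self-adjoint with spectrum in $[0,1]$. Since $h_T=BM^{T-1}F$,

$$\mathbb E_\pi v_T=\langle F,M^{2T-1}(I-M)F\rangle\le c_T\,\mathrm{Var}_\pi F.$$

The last step is the spectral theorem applied to $F-\mathbb E_\pi F$. Substitute into (3). ∎

### Proof of Theorem 4.4

For the claims about $D$, it suffices to treat each coordinate of $\psi$, so assume that $\psi$ is real-valued. Norms and inner products are in $L^2(P)$. By stationarity,

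$$D(\sigma,T)=2q(\psi)^2,\qquad q(f):=\langle f,(I-M^T)f\rangle^{1/2}.$$

The spectrum of $M$ lies in $[0,1]$. Hence $q$ is a seminorm, $q(f)\le\|f\|$, and $q$ is nondecreasing in $T$. From $1-\lambda^T\le T(1-\lambda)$ we get

$$q(f)^2\le T\langle f,(I-M)f\rangle. \tag{4}$$

This is Ball's Markov type inequality [18], and it gives the first bound.

For the second bound, let $K$ be the kernel of one round at noise $\sigma\sqrt T$. With $X\sim P$ and independent standard Gaussians $Z_i$, put

$$Y=\phi(X)+\sigma Z_1,\qquad Y'=\phi(X)+\sigma(Z_1+\dots+Z_T),\qquad H=\mathbb E[\psi(X)\mid Y'].$$

Let $g=K\psi$, so that $g(X)=\mathbb E[H\mid X]$. Let $H_i=\mathbb E[H\mid X,Z_i]$.

Given $X$, the variables $H_i-g(X)$ are the projections of $H-g(X)$ onto $T$ mutually orthogonal subspaces. They have equal norms by symmetry. Bessel's inequality gives

$$T\,\mathbb E(H_1-g(X))^2\le\mathbb E(H-g(X))^2=\langle\psi,(K-K^2)\psi\rangle.$$

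The variable $H_1$ is a function of $Y$ alone. Hence

$$\langle g,(I-M)g\rangle=\mathbb E\,\mathrm{Var}(g(X)\mid Y)\le\mathbb E(H_1-g(X))^2 .$$

With (4), this yields $q(g)^2\le\langle\psi,(K-K^2)\psi\rangle$. Therefore

$$q(\psi)^2\le2\|\psi-g\|^2+2q(g)^2\le2\big\langle\psi,\big[(I-K)^2+K-K^2\big]\psi\big\rangle=2\langle\psi,(I-K)\psi\rangle.$$

This says that $D(\sigma,T)\le2D(\sigma\sqrt T,1)$.

Finally, given $(x,x_w)$, a run on $x_w$ is a run on $x$ reweighted by the likelihood ratio of the first noisy embedding. This ratio has second moment at most $e^{\mu^2}$. Cauchy–Schwarz and monotonicity in $T$ give the last claim. The same change of measure underlies [1, Theorem 4.4]. ∎

### Proof of Theorem 5.1

*Part 1.* Index the coordinates of $\mathbb R^{T+1}$ by $0,\dots,T$. For $\Lambda>0$, let

$$\mathcal A(y)=(0,\Lambda y_0,y_1,\dots,y_{T-1}).$$

Under $P$, let $x_0=0$, and let $x_1,\dots,x_T$ be independent with $x_j\sim\mathcal N(0,s_j^2)$ and $s_j^2=(\Lambda^2+j-1)\sigma^2$. A round preserves $P$.

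Take $x_w=x+\mu\sigma e_0$. By linearity, $N\le T$ rounds produce $P$ shifted by $\Lambda\mu\sigma e_N$. Divide coordinate $j$ by $s_j$. The clean output becomes $\mathcal N(0,I_T)$. Given $N$, the watermarked output tends in total variation to $\mathcal N(\mu e_N,I_T)$ as $\Lambda\to\infty$.

The optimal test for (2) is symmetric in the coordinates. It therefore has Type II error $f_{T,\mu}(\epsilon)$ against each of these limits.

*Part 2.* Let $\lambda=1-1/(2T)$ and $P=\mathcal N(0,s^2)$ with $s^2=\sigma^2\lambda/(1-\lambda)$. The posterior sampler returns $\lambda y$ plus independent Gaussian noise. For $x_w=x+\mu\sigma$, the output law after $T$ rounds is $\mathcal N(\lambda^T\mu\sigma,s^2)$. Its squared standardized shift is $\mu^2\lambda^{2T-1}(1-\lambda)=c_T\mu^2$.

*Part 3.* We first record a bound for the posterior sampler of any uniform distribution on a finite set. The posterior mass of $x'$ is at most $\min(1,r)\le\sqrt r$, where $r$ is the likelihood ratio of $x'$ to $x$. Taking expectations from input $x$ gives, for $x,x'$ in the set,

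$$M(x,x')\le e^{-\|x-x'\|^2/8\sigma^2}. \tag{5}$$

Let $a=\sqrt{2\ln T}+t$, let $P$ be uniform on $\{\pm a\sigma\}$, and let $x_w=x+\mu\sigma$. The detector reports a watermark when the output is positive, so $\epsilon_1=\frac12$.

We have $x_w\ge t\sigma$. The first noisy observation thus exceeds $t\sigma/2$ except with probability $e^{-t^2/8}$. In that case the posterior mass of $-a\sigma$ is at most $e^{-at}\le e^{-t^2}$. By (5), some later round changes the sign with probability at most $Te^{-a^2/2}\le e^{-t^2/2}$. Adding the three terms proves the claim. ∎

### Proof of Theorem 5.2

We use the mod-2 homology cover of a graph, which Arzhantseva, Guentner and Špakula [19] used to separate coarse amenability from embeddability in Hilbert space. Step 2 is a simple estimate on random signings, of the kind proved in [20]. We do not optimize constants, and they are large. By scaling, assume $\Delta=1$.

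**Construction.** By [21], with $p=5$, there are arbitrarily large connected simple 6-regular graphs $(V,E)$ with the following properties. The normalized adjacency matrix $A$ has second largest eigenvalue at most $2\sqrt5/6<3/4$. The number of vertices $m$ and the girth $g$ satisfy $m\le5^{3g/2}\le12^g$.

Let $d=|E|=3m$ and fix $v_0\in V$. For $x\in\{0,1\}^E$, let $\partial x$ be its vector of vertex degrees modulo 2. Let $P$ be uniform on

$$\mathcal K=\{x\in\{0,1\}^E:\ \partial x=\mathbf 1_{v_0}+\mathbf 1_v \pmod 2\text{ for some }v\in V\}.$$

The vertex $v=v(x)$ is unique. Flipping an edge at $v(x)$ keeps $x$ in $\mathcal K$ and moves $v(x)$ across that edge. Let $R$ be the symmetric Markov kernel on $\mathcal K$ that flips one of these six edges uniformly at random.

**Step 1: the upper bound.** Take $\phi$ to be the identity and $\sigma=1/7$, so $\mu=7$.

For $x,x'\in\mathcal K$, the set of edges on which they differ is an edge-disjoint union of cycles and one possibly empty path starting at $v(x)$. There are at most $6^i$ such paths of length $i$. There are at most $m6^i$ cycles of length $i$, and none if $i<g$. Write $\rho$ for Hamming distance. Then

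$$\sum_{x'\in\mathcal K}72^{-\rho(x,x')}\le\Big(\sum_{i\ge0}12^{-i}\Big)\exp\Big(m\sum_{i\ge g}12^{-i}\Big)\le\tfrac{12}{11}e^{12/11}<4.$$

For integers $j\ge0$ we have $je^{-49j/8}\le72^{-j}$. By (5), one round therefore has mean squared distortion at most $4$.

Take $T=\lceil e^{49}/\eta^2\rceil$. Theorem 4.3 bounds the advantage by $\eta$. Theorem 4.4 bounds the mean squared distortion by $4T\le C/\eta^2$. This proves part 1.

**Step 2: random signings.** For $s\in\{\pm1\}^E$, let $A_s$ be $A$ with each edge entry multiplied by its sign. Always $\|A_s\|\le1$.

Let $s$ be uniform. By Hoeffding's inequality and a union bound, with probability at least $1-2^{m+1}e^{-0.96m}\ge1-2e^{-m/4}$,

$$\Big|\frac1d\sum_{uv\in E}s_{uv}\theta_u\theta_v\Big|\le0.8\qquad\text{for all }\theta\in\{\pm1\}^V. \tag{6}$$

Assume (6), and let $z\in\mathbb R^V$ be a unit vector. Write $z_v=\theta_v|z_v|$. Let $b$ be the norm of the component of $|z|$ orthogonal to the constants. The spectral gap gives

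$$|\langle z,A_sz\rangle|\le\langle|z|,A|z|\rangle\le1-b^2/4.$$

Also $\langle z,A_sz\rangle=\langle|z|,A_{s'}|z|\rangle$, where $s'_{uv}=s_{uv}\theta_u\theta_v$. Splitting $|z|$ into its constant and orthogonal parts and using (6) gives

$$|\langle z,A_sz\rangle|\le0.8+2b+b^2.$$

Use the first bound if $b\ge1/20$ and the second otherwise. We obtain $\|A_s\|\le1-c_0$ with $c_0=1/1600$.

**Step 3: small sets expand.** The walk $R$ goes from $x$ to $x'$ exactly when the edges it traverses an odd number of times are those on which $x$ and $x'$ differ. Expanding $A_s^m$ as a sum over walks gives

$$R^m(x,x')=\mathbb E_s\Big[(A_s^m)_{v(x),v(x')}\prod_{e:\,x_e\ne x'_e}s_e\Big]\le\mathbb E_s\|A_s\|^m\le3e^{-c_0m}.$$

Let $S\subset\mathcal K$ satisfy $|S|\le\frac13e^{c_0m/2}$, and let $R_S$ be the restriction of $R$ to $S$. The matrix $R_S^m$ is symmetric and nonnegative, with row sums at most $e^{-c_0m/2}$. Hence $\|R_S\|\le e^{-c_0/2}$. Testing on the indicator of $S$ gives

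$$\sum_{x\in S,\ x'\notin S}R(x,x')\ge h|S|,\qquad h:=1-e^{-c_0/2}. \tag{7}$$

**Step 4: the lower bound.** Choose a constant $\gamma>0$ so small that, for large $m$, Hamming balls of radius $\gamma d$ have at most $\frac13e^{c_0m/2}$ points. Put $\eta_0=h/4$.

Consider any attack with image-by-image advantage at most $\eta_0$. Round each coordinate of its output $\hat x$ to the nearer of $0$ and $1$, and let $p(y\mid x)$ be the law of the result $y$. Then $\rho(y,x)\le4\|\hat x-x\|^2$.

For $i=1,\dots,6$, flipping the $i$-th edge at $v(x)$ is a $1$-invisible watermark. Averaging over these six watermarks gives

$$\frac1{|\mathcal K|}\sum_{x,x'}R(x,x')\sum_y\big(p(y\mid x)-p(y\mid x')\big)_+\le\eta_0. \tag{8}$$

Define

$$F_y(x)=p(y\mid x)\Big(1-\frac{\rho(x,y)}{\gamma d}\Big)_+ .$$

Its positive level sets lie in a Hamming ball of radius $\gamma d$. Integrating (7) over these level sets gives

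$$h\sum_xF_y(x)\le\sum_{x,x'}R(x,x')\big(F_y(x)-F_y(x')\big)_+ .$$

When $\rho(x,x')=1$,

$$\big(F_y(x)-F_y(x')\big)_+\le\big(p(y\mid x)-p(y\mid x')\big)_++\frac{p(y\mid x)}{\gamma d}.$$

Sum over $y$, divide by $|\mathcal K|$ and use (8):

$$h\Big(1-\frac{\mathbb E\,\rho(x,y)}{\gamma d}\Big)\le\eta_0+\frac1{\gamma d}.$$

For large $d$ the right side is at most $h/2$. Thus $\mathbb E\,\rho(x,y)\ge\gamma d/2$, and so $\mathbb E\|\hat x-x\|^2\ge\gamma d/8$. This proves part 2. ∎
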